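# Limits of Simple Policies: Terminal Costs and Marginal Modes in Finite-Horizon LQ Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Hu proved that one stationary gain is $O(H^{-1})$-optimal for stabilizable, detectable linear-quadratic (LQ) problems with horizon $H$ and no terminal cost. We determine when this rate extends to stabilizable problems with positive definite terminal cost and noise covariance. Let $m$ be the size of the largest Jordan block among the unit-circle modes that the running cost does not observe. The rate extends if there are no such modes. Otherwise, the best stationary gain has a time-average gap of exact order $H^{-1/(2m)}$, and linear time-invariant memory does not improve even the leading term. In this case, any schedule of a fixed number $s$ of gains has gap $\Omega(H^{-s/(s+1)})$, which is sharp for $m=1$. For every $m\ge1$, order $(\log H)^{3/2}$ gains are necessary and sufficient to restore the $O(H^{-1})$ rate. In risk-neutral liquidation with inventory noise, the best stationary gain costs asymptotically $\sqrt H/\log H$ times the optimum.

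## 1 Introduction

The optimal policy of a finite-horizon linear-quadratic regulator (LQR) generally uses a different gain at every step. Policy gradient can learn this sequence [8], but the number of parameters grows with the horizon. In the infinite-horizon problem, one gain is enough [4].

Chen and Hu [3] connect the two settings, building on related work for Markov decision processes [7]. They show that the average-cost optimal gain loses $O(H^{-1})$ over $H$ steps, and they derive policy-gradient guarantees from this bound. Their theory assumes stabilizability, detectability and no terminal cost. Their liquidation experiment lies outside these assumptions, and they ask when the simplification persists for more general terminal objectives and beyond the stabilizing setting.

Policies with few gains have a long history. Kleinman, Fortmann and Athans [5, 9] studied the design of piecewise-constant gains on a fixed horizon. More recently, Wu and Ji [13] showed, in a distributionally robust model, that keeping the last $q$ optimal gains leaves a loss exponentially small in $q$. Both [3] and [13] rely on geometric convergence of the Riccati recursion. With a terminal cost, geometric convergence fails when the running cost does not observe a mode on the unit circle. Minimum-energy steering of an integrator is the simplest example.

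We therefore ask: *how much does a stationary gain lose when such modes are present, and how many gains repair the loss?* We consider all stabilizable systems with positive definite terminal cost and noise covariance. Let $m\ge1$ be the size of the largest Jordan block of these modes, and let $\Delta_H(s)$ be the smallest time-average gap attainable with $s$ gains. We prove three results for large $H$.

1. **One gain.** We have $\Delta_H(1)\asymp H^{-1/(2m)}$. We identify the leading term and a gain that attains it. No linear time-invariant policy with memory improves that term (Theorem 4.1).
2. **A fixed number of gains.** We have $H^{-s/(s+1)}\lesssim\Delta_H(s)\lesssim H^{-s/(s+2m-1)}$ (Theorem 4.3).
3. **Recovering the original rate.** We have $\Delta_H(s_H)=O(H^{-1})$ if and only if $s_H=\Omega((\log H)^{3/2})$ (Theorem 4.4).

The lower bounds allow gains that are unstable, depend on $H$, and are reused in any order. They therefore apply to every algorithm that returns a policy from these classes. To our knowledge, these finite-horizon rates are new.

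Several tools are classical. The limiting Riccati solution is the strong solution studied in [2, 11]. The exponent $1/(2m)$ is familiar from asymptotic LQ root loci [10], and Gramian scalings of the type we use appear in [12]. Our low-gain controllers are those of Zhou, Lin and Duan [14]. The factor $s^{-2}$ in Theorem 4.4 parallels high-resolution quantization [6].

**Organization.** Section 2 defines the problem. Section 3 reduces it to minimum-energy steering. Section 4 gives the main results, Section 5 gives examples, and Section 6 concludes. The appendices contain the auxiliary estimates and two of the lower-bound arguments.

**Notation.** We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_{\rm Fr}$ for the Frobenius norm, $\|x\|_M^2=x^\top Mx$, and $\|x\|_{L^2}^2=\mathbb E\|x\|^2$. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the problem data unless stated otherwise. For symmetric matrices, $M\lesssim M'$ means $M\preceq CM'$.

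## 2 Problem set-up

Consider $x_{h+1}=Ax_h+Bu_h+w_h$ with $x_h\in\mathbb R^d$. The total cost of an adapted, square-integrable policy $\pi$ is
$$V_H(\pi):=\mathbb E\Big[\sum_{h=0}^{H-1}\big(\|x_h\|_Q^2+\|u_h\|_R^2\big)+\|x_H\|_G^2\Big].$$
Let $V_H^\star$ be its minimum and put $\mathrm{Reg}(\pi):=V_H(\pi)-V_H^\star$. The *gap* of $\pi$ is $\mathrm{Reg}(\pi)/H$. For $G=0$, this is the quantity bounded in [3].

**Assumption 2.1.** *The pair $(A,B)$ is stabilizable, $Q\succeq0$, $R\succ0$ and $G\succ0$. The noises are i.i.d. with mean zero and covariance $W\succ0$. They are independent of $x_0$, which has finite second-moment matrix $\Sigma_0$.*

This assumption is in force throughout. An *$s$-gain policy* has the form $u_h=-K_hx_h$, where the deterministic sequence $(K_h)$ takes at most $s$ values. Let $\Delta_H(s)$ be the infimal gap of such policies. The case $s=1$ gives the simple policies of [3]. Let $\Delta_H^{\rm mem}\le\Delta_H(1)$ be the infimal gap of the time-invariant policies with memory, $u_h=-\sum_{j=0}^hK_jx_{h-j}$.

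The unobservable subspace of the running cost is $\bigcap_{j\ge0}\ker(QA^j)$. Let $\mathcal Z$ be its spectral subspace for the eigenvalues of $A$ of modulus one. Define $m$ as the size of the largest Jordan block of $A|_{\mathcal Z}$, with $m=0$ if $\mathcal Z=\{0\}$. Detectability implies $m=0$.

For $\delta>0$, let $P^\delta$ be the stabilizing solution of
$$P=Q+\delta G+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA,\tag{2.1}$$
and let $K^\delta=(R+B^\top P^\delta B)^{-1}B^\top P^\delta A$. By classical LQR theory [10, 11], $P^\delta\succeq\delta G$ and $P^\delta$ is nondecreasing in $\delta$. Moreover, $K^\delta$ minimizes the average cost with state weight $Q+\delta G$, and the minimum is $\mathrm{Tr}(WP^\delta)$.

The limit $P_+:=\lim_{\delta\downarrow0}P^\delta$ solves (2.1) with $\delta=0$. Set
$$S:=R+B^\top P_+B,\qquad K_+:=S^{-1}B^\top P_+A,\qquad A_+:=A-BK_+.$$
As a limit of Schur stable matrices, $A_+$ has spectral radius at most one. Completing the square gives
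$$\|x\|_Q^2+\|u\|_R^2=\|u+K_+x\|_S^2+\|x\|_{P_+}^2-\|Ax+Bu\|_{P_+}^2.\tag{2.2}$$

**Lemma 2.1.** *The unit-circle spectral subspace of $A_+$ is $\mathcal Z$, and both $P_+$ and $K_+$ vanish on it.*

Appendix A includes a proof of this standard structural fact.

## 3 Bridging finite-horizon LQR and minimum-energy steering

We first show that the regret is comparable to that of a steering problem for the marginal modes. We then relate the energy spent on these modes to their covariance.

### 3.1 Reduction to the marginal modes

Choose coordinates $x=(z,y)$ in which $A_+=\mathrm{diag}(F,A_y)$, where $F=A|_{\mathcal Z}$ and $A_y$ is Schur stable. This preserves Assumption 2.1 and the policy classes. With $v_h:=S^{1/2}(u_h+K_+x_h)$, the dynamics become
$$z_{h+1}=Fz_h+B_zv_h+w_h^z,\qquad y_{h+1}=A_yy_h+B_yv_h+w_h^y.$$
Stabilizability and the Hautus test show that $(F,B_z)$ is controllable. Put $\beta:=\sum_{j\ge0}\|A_y^jB_y\|<\infty$. Summing (2.2) gives
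$$V_H(\pi)=\mathrm{Tr}(P_+\Sigma_0)+H\,\mathrm{Tr}(P_+W)+\mathbb E\Big[\sum_{h<H}\|v_h\|^2+x_H^\top(G-P_+)x_H\Big].\tag{3.1}$$

The *steering cost* is $\mathbb E[\sum_{h<H}\|v_h\|^2+\|z_H\|^2]$. For $n$ remaining steps, define
$$M_n:=F^{-n}(F^{-n})^\top+\sum_{j=1}^nF^{-j}B_zB_z^\top(F^{-j})^\top,\qquad D_n:=M_n^{-1},$$
$$L_n:=B_z^\top F^{-\top}D_n,\qquad S_n:=I+B_z^\top D_{n-1}B_z.$$
Since $FM_nF^\top=M_{n-1}+B_zB_z^\top$, we have
$$\|v\|^2+\|Fz+B_zv\|_{D_{n-1}}^2=\|z\|_{D_n}^2+\|v+L_nz\|_{S_n}^2.\tag{3.2}$$
Thus the steering cost equals $U_H+\mathrm{Reg}_0(\pi)$, where
$$U_H:=\mathbb E\|z_0\|_{D_H}^2+\sum_{n<H}\mathbb E\|w_0^z\|_{D_n}^2,\qquad \mathrm{Reg}_0(\pi):=\sum_{h<H}\mathbb E\|v_h+L_{H-h}z_h\|_{S_{H-h}}^2.$$
If $m=0$, all terms involving $z$ are absent.

For integers $t\ge1$ and $T\ge2$, define
$$\Gamma_t:=\sum_{j=0}^{t-1}F^j(F^j)^\top,\qquad N_T:=\sum_{j\ge1}(1-1/T)^jF^{-j}B_zB_z^\top(F^{-j})^\top.$$
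The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *Let $m\ge1$. For all $1\le t\le t'$, $j\in\mathbb Z$, $n\ge0$ and $T\ge2$:*

*(a) $F^j(F^j)^\top\lesssim t^{-1}(1+|j|/t)^{2m-2}\,\Gamma_t$.*

*(b) $(t'/t)\Gamma_t\lesssim\Gamma_{t'}\lesssim(t'/t)^{2m-1}\Gamma_t$, and $\mathrm{Tr}\,\Gamma_t\asymp t^{2m-1}$.*

*(c) $M_n\asymp\Gamma_{n+1}$ and $N_T\asymp\Gamma_T$.*

In particular, $\Gamma_t\gtrsim tI$, $\|D_n\|\lesssim1/(n+1)$, $I\preceq S_n\lesssim I$ and $U_H=O(\log H)$.

**Lemma 3.2.** *Let $m\ge1$.*

*(a) For $n\ge1$,*
$$\|L_nM_n^{1/2}\|\lesssim n^{-1/2},\qquad\|(L_{n+1}-L_n)M_n^{1/2}\|\lesssim n^{-3/2},\qquad\|L_n\|_{\rm Fr}\asymp n^{-1}.$$

*(b) There is $\varepsilon_0>0$ with the following property. If $v_h=-\widehat L_{H-h}z_h$ and $\|(\widehat L_n-L_n)M_n^{1/2}\|\le\varepsilon_0n^{-1/2}$ for all $n$, then $\mathbb E\|z_h\|_{D_{H-h}}^2\lesssim1$ for $0\le h\le H$.*

**Lemma 3.3** (Reduction)**.** *For every $m\ge0$, uniformly over horizons and policies,*
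$$1+\mathrm{Reg}(\pi)\asymp1+\mathrm{Reg}_0(\pi).$$
*Moreover, $V_H^\star=H\,\mathrm{Tr}(P_+W)+U_H+O(1)$.*

*Proof.* Define $G_1$ by $\|x\|_{G_1}^2=\|x\|_{P_+}^2+\|z\|^2$, and choose $\theta\in(0,1]$ with $G\succeq\theta G_1$. By (3.1),
$$\mathcal D(\pi):=V_H(\pi)-\mathrm{Tr}(P_+\Sigma_0)-H\,\mathrm{Tr}(P_+W)-U_H=\mathrm{Reg}_0(\pi)+\mathbb E\,x_H^\top(G-G_1)x_H.$$
Write $x=x^o+x^e$, where $x^o$ follows the policy $v_h=-L_{H-h}z_h$ with the same initial state and noise. Lemma 3.2 bounds $\mathbb E\|z_H^o\|^2$ and every $\mathbb E\|v_h^o\|^2$. Since $A_y$ is stable, $\mathbb E\|x_H^o\|^2\lesssim1$.

The difference $x^e$ starts at zero and has no additive noise. Put $\mathcal E:=\sum_h\|v_h+L_{H-h}z_h\|_{S_{H-h}}^2$. Applying (3.2) and (2.2) to this difference gives, pathwise,
$$\mathcal E=\sum_h\|v_h^e\|^2+\|z_H^e\|^2=\sum_h\big(\|x_h^e\|_Q^2+\|u_h^e\|_R^2\big)+\|x_H^e\|_{G_1}^2.$$
The first equality and stability of $A_y$ give $\|x_H^e\|^2\lesssim\mathcal E$. The second gives $\mathcal E+(x_H^e)^\top(G-G_1)x_H^e\ge\theta\mathcal E$. Bounding the cross term by Cauchy–Schwarz, we obtain
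$$\theta\,\mathrm{Reg}_0-C\sqrt{\mathrm{Reg}_0}-C\le\mathcal D\le C(1+\mathrm{Reg}_0).$$
Some policy has $\mathrm{Reg}_0=0$, so $\inf\mathcal D=O(1)$. Both claims follow from $\mathrm{Reg}=\mathcal D-\inf\mathcal D$. □

### 3.2 Control energy and state covariance

Let $m\ge1$. Following [14], define $L^{(T)}:=B_z^\top(N_T+B_zB_z^\top)^{-1}F$. The control $v=-L^{(T)}z$ minimizes $\|v\|^2+\|Fz+B_zv\|_{N_T^{-1}}^2$. Because $FN_TF^\top=(1-1/T)(N_T+B_zB_z^\top)$, the minimum is $(1-1/T)\|z\|_{N_T^{-1}}^2$. Under this control,
$$\mathbb E\|v_h\|^2+\mathbb E\|z_{h+1}\|_{N_T^{-1}}^2\le(1-1/T)\,\mathbb E\|z_h\|_{N_T^{-1}}^2+C/T.\tag{3.3}$$

For lower bounds, we use the *unit-noise model* $x_0=0$, $W=I$. Under a linear policy, second moments are sums of positive semidefinite contributions from uncorrelated sources. Since the actual $W$ satisfies $W\gtrsim I$, the actual second moments and $\mathrm{Reg}_0$ dominate a constant multiple of their unit-noise values. Within the unit-noise model, discarding noise components can only decrease these quantities.

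The *window response* for $[h-t,h)$, written $(\tilde z,\tilde y,\tilde v)$, is the closed-loop response to $w^z_{h-t},\dots,w^z_{h-1}$ alone.

**Lemma 3.4.** *There is $c_0>0$ such that, in the unit-noise model and for any gain sequence,*
$$\sum_{i=h-t}^{h-1}\|\tilde v_i\|_{L^2}\le c_0\sqrt t\quad\Longrightarrow\quad\mathbb E\,\tilde z_h\tilde z_h^\top\succeq\tfrac14\Gamma_t.$$
*The hypothesis holds in particular when $\sum_i\mathbb E\|\tilde v_i\|^2\le c_0^2$.*

*Proof.* We have $\tilde z_h=\sum_iF^{h-1-i}w_i^z+\sum_iF^{h-1-i}B_z\tilde v_i$, and the first sum has covariance $\Gamma_t$. For any $\xi$, Lemma 3.1(a) gives
$$\|\xi^\top\tilde z_h\|_{L^2}\ge\|\xi\|_{\Gamma_t}\Big(1-Ct^{-1/2}\sum_i\|\tilde v_i\|_{L^2}\Big).$$
Take $c_0=1/(2C)$. The last statement follows from Cauchy–Schwarz. □

## 4 Limits of simple policies for finite-horizon LQR

### 4.1 One gain

Define $\varphi(\delta):=\mathrm{Tr}\big(W(P^\delta-P_+)\big)$.

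**Theorem 4.1.** *Suppose Assumption 2.1 holds. If $m=0$, the gain $K_+$ has gap $O(H^{-1})$. If $m\ge1$, each of $\Delta_H(1)$, $\Delta_H^{\rm mem}$ and the gap of $K^{1/H}$ equals*
$$\varphi(1/H)\big(1+O(H^{-1/(4m)})\big),\qquad\text{and}\qquad\varphi(1/H)\asymp H^{-1/(2m)}.$$

*Proof.* If $m=0$, then $\mathrm{Reg}_0(K_+)=0$ and Lemma 3.3 applies. Assume $m\ge1$, and let $\delta>0$ be small.

*Step 1: the order of $\varphi$.* By (2.2),
$$\varphi(\delta)=\min_{K\text{ stabilizing}}\ \mathbb E\big[\|v\|^2+\delta\|x\|_G^2\big],\tag{4.1}$$
where the expectation is stationary. Under $v=-L^{(T)}z$, inequality (3.3) and Lemma 3.1 give $\mathbb E\|v\|^2\lesssim1/T$ and $\mathbb E\|x\|^2\lesssim T^{2m-1}$. Taking $T=\lceil\delta^{-1/(2m)}\rceil$ gives $\varphi(\delta)\lesssim\delta^{1/(2m)}$.

Let $A_\delta=A-BK^\delta$, and let $\Sigma^\delta$ be the stationary covariance under $K^\delta$. The stationary energy per step is at most $\varphi(\delta)$. Lemma 3.4 therefore applies to a window of length $t\asymp1/\varphi(\delta)$, and gives $\mathrm{Tr}\,\Sigma^\delta\gtrsim\varphi(\delta)^{-(2m-1)}$. Since $\varphi(\delta)\gtrsim\delta\,\mathrm{Tr}\,\Sigma^\delta$ by (4.1), we conclude that $\varphi(\delta)\asymp\delta^{1/(2m)}$.

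Next, $P_+$ depends only on $y$, whose stationary second moment is bounded. Also $\|P^\delta-P_+\|\lesssim\varphi(\delta)$ and $\mathrm{Tr}\,\Sigma^\delta\lesssim\varphi(\delta)/\delta$. Hence
$$\omega(\delta):=\sum_{n\ge0}\mathbb E\|A_\delta^nw_0\|_{P^\delta}^2=\mathrm{Tr}(P^\delta\Sigma^\delta)\lesssim1+\frac{\varphi(\delta)^2}{\delta}\lesssim\delta^{1/m-1}.\tag{4.2}$$

*Step 2: the upper bound.* Take $\delta=1/H$. Under $K^\delta$, the covariance generated by the noise is at most $\Sigma^\delta$. The noise therefore contributes at most $H\,\mathrm{Tr}(WP^\delta)$ to the running and terminal costs together.

The initial state contributes $O(1)$ to the running cost. Since $G\preceq HP^\delta$, $A_\delta^\top P^\delta A_\delta\preceq P^\delta$ and $\Sigma_0\lesssim W$, its terminal contribution satisfies
$$\mathbb E\|A_\delta^Hx_0\|_G^2\le\sum_{n<H}\mathbb E\|A_\delta^nx_0\|_{P^\delta}^2\lesssim\omega(\delta).$$
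Thus
$$V_H(K^{1/H})\le H\,\mathrm{Tr}(P_+W)+H\varphi(1/H)+CH^{1-1/m}.\tag{4.3}$$

*Step 3: the lower bound.* Under a time-invariant policy with memory, the response to one noise vector depends only on the lag $j$ since it entered the state. Let $\ell_j$ and $g_j$ be the expectations of $\|x\|_Q^2+\|u\|_R^2$ and of $\|x\|_G^2$ along this response. Fix $\eta\in(0,1/2]$ and put $\delta=(1-\eta)/H$. Discarding $x_0$ and redistributing the terminal terms gives
$$V_H(\pi)\ge\sum_{n<H}\Big(\sum_{j<n}\ell_j+g_n\Big)\ge\sum_{n<H}\Big(\sum_{j<n}(\ell_j+\delta g_j)+\eta g_n\Big).\tag{4.4}$$
Write $P=P^\delta$. Since $P\preceq P^1\lesssim G$, we have $\eta G\succeq\theta P$ with $\theta=c\eta<1$.

Consider any noise-free trajectory from $x$. Write $x_n=A_\delta^nx+e$ and $\mathcal E=\sum_{j<n}\|u_j+K^\delta x_j\|_{R+B^\top PB}^2$. By the analogue of (2.2), the trajectory from zero with the same residuals $u_j+K^\delta x_j$ has running cost $\mathcal E-\|e\|_P^2$. Hence $\mathcal E\ge\|e\|_P^2$, and
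$$\begin{aligned}\sum_{j<n}\big(\|x_j\|_{Q+\delta G}^2+\|u_j\|_R^2\big)+\theta\|x_n\|_P^2&\ge\|x\|_P^2+\|e\|_P^2-(1-\theta)\|A_\delta^nx+e\|_P^2\\&\ge\|x\|_P^2-\theta^{-1}\|A_\delta^nx\|_P^2.\end{aligned}$$
The last inequality follows by minimizing over $e$. Substituting into (4.4) gives $V_H(\pi)\ge H\,\mathrm{Tr}(WP^\delta)-\omega(\delta)/\theta$. By (4.1), $\varphi(\delta)\ge(1-\eta)\varphi(1/H)$. Together with (4.2), this yields
$$V_H(\pi)\ge H\,\mathrm{Tr}(P_+W)+(1-\eta)H\varphi(1/H)-C\eta^{-1}H^{1-1/m}.\tag{4.5}$$
Choose $\eta=H^{-1/(4m)}$. Subtracting $V_H^\star=H\,\mathrm{Tr}(P_+W)+O(\log H)$ from (4.3) and (4.5) proves the theorem. □

**Remark 4.2** (Comparison with the average-cost surrogate)**.** For $m\ge1$, the limiting average-cost gain $K_+$ leaves $z$ uncontrolled. By Lemmas 3.1 and 3.3, its gap has order $H^{2m-2}$ and does not vanish. Theorem 4.1 shows that replacing $Q$ by $Q+G/H$ repairs the surrogate.

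In the original setting of [3], the rate $H^{-1}$ is generally tight. There the last two optimal gains are $\bar K=(R+B^\top QB)^{-1}B^\top QA$ and $0$. Since $\mathbb E\,x_hx_h^\top\succeq W$ for $h\ge1$, completing the square shows that every simple policy has regret at least $\frac12\sigma_{\min}(R)\sigma_{\min}(W)\|\bar K\|_{\rm Fr}^2$ when $H\ge3$.

### 4.2 A fixed number of gains

**Theorem 4.3.** *Suppose Assumption 2.1 holds and $m\ge1$. For each fixed $s\ge1$ and all sufficiently large $H$,*
$$H^{-s/(s+1)}\lesssim\Delta_H(s)\lesssim H^{-s/(s+2m-1)},$$
*with constants that may depend on $s$. In particular, $\Delta_H(s)\asymp H^{-s/(s+1)}$ when $m=1$.*

*Proof.* By Lemma B.1, every $s$-gain policy has unit-noise steering cost at least $cH^{1/(s+1)}$. Subtracting $U_H=O(\log H)$ and applying Lemma 3.3 gives the lower bound.

For the upper bound, let $r=\lceil H^{1/(s+2m-1)}\rceil$ and $T_i=r^{s+1-i}$. Use $v=-L^{(T_i)}z$ in consecutive phases $i=1,\dots,s$. Each phase $i\ge2$ lasts $\lceil(2m-1)T_i\log r\rceil$ steps. These lengths sum to $o(H)$, and the first phase takes the remaining steps.

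In phase $i$, put $\psi_h=\mathbb E\|z_h\|_{N_{T_i}^{-1}}^2$. By (3.3), a phase of length $\tau$ satisfies
$$\psi_{\rm end}\le e^{-\tau/T_i}\psi_{\rm start}+C,\qquad\sum_h\mathbb E\|v_h\|^2\le\psi_{\rm start}+C\tau/T_i.$$
By Lemma 3.1, a switch multiplies $\psi$ by at most $Cr^{2m-1}$. Inductively, every phase ends with $\psi=O(1)$ and spends energy $O(r^{2m-1})$. For the first phase, this uses $H/T_1\le r^{2m-1}$. Finally, $\mathbb E\|z_H\|^2\lesssim\|N_r\|\lesssim r^{2m-1}$. Hence $\mathrm{Reg}_0\lesssim r^{2m-1}$, and Lemma 3.3 completes the proof. □

### 4.3 Recovering the $O(H^{-1})$ rate

**Theorem 4.4.** *Suppose Assumption 2.1 holds and $m\ge1$. There is $C_1$ such that, uniformly over sufficiently large $H$ and $s\ge C_1\log H$,*
$$1+H\Delta_H(s)\asymp1+\frac{(\log H)^3}{s^2}.$$
*Consequently, a sequence $(s_H)$ satisfies $\Delta_H(s_H)=O(H^{-1})$ if and only if $s_H=\Omega((\log H)^{3/2})$.*

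*Proof.* For $s\le H^{1/4}$, the lower bound follows from Lemmas C.1 and 3.3. For larger $s$, it is immediate.

For the upper bound, put $\varepsilon=(\log H)/(s-1)$. Group the integers $1\le n\le H$ by the value of $\lfloor(\log n)/\varepsilon\rfloor$. This gives at most $s$ groups. Let $\bar n$ be the smallest member of the group of $n$, and use $\widehat L_n=L_{\bar n}$.

We have $n-\bar n\le\varepsilon n$. For $C_1$ large, Lemmas 3.1 and 3.2(a) give
$$\|(\widehat L_n-L_n)M_n^{1/2}\|\le C\varepsilon n^{-1/2}\le\varepsilon_0n^{-1/2}.$$
Lemma 3.2(b) then yields $\mathrm{Reg}_0\lesssim\sum_{n\le H}\varepsilon^2/n\lesssim(\log H)^3/s^2$, and Lemma 3.3 applies.

For the final statement, values $s<C_1\log H$ are covered by monotonicity of $\Delta_H(s)$ in $s$. □

## 5 Examples

### 5.1 Integrator chains

Let $A$ be the $d\times d$ upper Jordan block with eigenvalue one, and let $B=e_d$, $Q=0$, $R=1$ and $G=W=I$. Then $m=d$, so $\Delta_H(1)\asymp H^{-1/(2d)}$. Thus no single rate $O(H^{-\alpha})$ with $\alpha>0$ holds for all controllable systems with a terminal cost, even if its constant may depend on the system.

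### 5.2 Optimal liquidation

Take the Almgren–Chriss model [1] used in [3, 8], with two changes. Set the risk-aversion coefficient to zero, and add inventory noise of variance $W>0$, independent of the price noise. The inventory and objective are
$$q_{h+1}=q_h-u_h+w_h,\qquad R\,\mathbb E\Big[\sum_{h<H}u_h^2+q_H^2\Big].$$
This scalar problem has $m=1$, $P_+=0$ and $P^\delta=R(\delta+\sqrt{\delta^2+4\delta})/2$. Its Riccati coefficient with $n$ steps remaining is $R/(n+1)$. Theorem 4.1 gives
$$V_H^\star\sim RW\log H,\qquad\inf_KV_H(K)\sim RW\sqrt H.$$
The ratio therefore grows as $\sqrt H/\log H$.

Letting the stationary gain also use the price does not help. Step 3 of the proof needs only that the response to inventory noise is linear and depends on the lag alone.

## 6 Conclusion

For stabilizable systems with positive definite terminal cost and noise covariance, the $O(H^{-1})$ guarantee for one gain holds exactly when the running cost observes every unit-circle mode. Otherwise, the largest unobserved Jordan block on the unit circle determines the rate. Order $(\log H)^{3/2}$ gains are then necessary and sufficient to recover the guarantee.

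When $m\ge2$ and $s\ge2$, the two exponents in Theorem 4.3 differ, and we have not determined the true one. Singular noise, singular terminal costs and nonlinear policies are also outside our theorems.

## References

[1] R. Almgren and N. Chriss. Optimal execution of portfolio transactions. *Journal of Risk*, 3(2):5–39, 2001.

[2] S. W. Chan, G. C. Goodwin, and K. S. Sin. Convergence properties of the Riccati difference equation in optimal filtering of nonstabilizable systems. *IEEE Transactions on Automatic Control*, 29(2), 1984.

[3] Z. Chen and A. Hu. Simple policies for long horizons: Policy gradient in finite-horizon LQ control. Preprint.

[4] M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In *ICML*, 2018.

[5] T. Fortmann. *Optimal Piecewise Constant Solutions of the Linear Regulator Problem*. MIT Report ESL-R-326, 1967.

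[6] R. M. Gray and D. L. Neuhoff. Quantization. *IEEE Transactions on Information Theory*, 44(6), 1998.

[7] X. Guo, A. Hu, and J. Zhang. Theoretical guarantees of fictitious discount algorithms for episodic reinforcement learning and global convergence of policy gradient methods. In *AAAI*, 2022.

[8] B. Hambly, R. Xu, and H. Yang. Policy gradient methods for the noisy linear quadratic regulator over a finite horizon. *SIAM Journal on Control and Optimization*, 59(5):3359–3391, 2021.

[9] D. L. Kleinman, T. Fortmann, and M. Athans. On the design of linear systems with piecewise-constant feedback gains. *IEEE Transactions on Automatic Control*, 13(4), 1968.

[10] H. Kwakernaak and R. Sivan. *Linear Optimal Control Systems*. Wiley, 1972.

[11] P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

[12] T. I. Seidman. How violent are fast controls? *Mathematics of Control, Signals, and Systems*, 1, 1988.

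[13] Y. Wu and Z. Ji. Mean-covariance turnpikes in Wasserstein distributionally robust linear-quadratic control. arXiv:2608.26986, 2026.

[14] B. Zhou, Z. Lin, and G.-R. Duan. A parametric Lyapunov equation approach to low gain feedback design for discrete-time systems. *Automatica*, 45(1), 2009.

## A Auxiliary bounds

**Lemma A.1.** *Fix $p\ge1$ and finitely many distinct complex numbers $\lambda$ of modulus one. For a vector sequence $f(j)=\sum_\lambda\sum_{a<p}\lambda^jj^af_{\lambda,a}$, put $\nu_t^2=\sum_{\lambda,a}t^{2a}\|f_{\lambda,a}\|^2$. Then $\|f(j)\|^2\lesssim(1+|j|/t)^{2p-2}\nu_t^2$. For all sufficiently large $t$ and either sign,*
$$\sum_{j=0}^{t-1}\|f(\pm j)\|^2\asymp t\nu_t^2,$$
*uniformly in the coefficients.*

*Proof.* The first bound is Cauchy–Schwarz. For the second, divide the Gram matrix of the sequences $(\lambda^{\pm j}(j/t)^a)_{0\le j<t}$ by $t$. Entries with different $\lambda$ tend to zero by summation by parts. Each diagonal block tends to the positive definite Hilbert matrix $(1/(a+a'+1))_{a,a'<p}$. □

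*Proof of Lemma 2.1.* Let $\mathcal Z_+$ be the unit-circle spectral subspace of $A_+$. The equation
$$P_+=Q+K_+^\top RK_++A_+^\top P_+A_+$$
shows that $Q^{1/2}A_+^jx$ and $K_+A_+^jx$ are square summable. For $x\in\mathcal Z_+$, they vanish by Lemma A.1. Hence $A=A_+$ on $\mathcal Z_+$, and $\mathcal Z_+\subseteq\mathcal Z$.

On $\mathcal Z_+$, we now have $P_+=A_+^\top P_+A_+$ and $B^\top P_+A=SK_+=0$. Since $A_+$ is invertible there, $P_+\mathcal Z_+$ is an $A_+^\top$-invariant subspace with unit-circle spectrum that is annihilated by $B^\top$. Stabilizability forces it to be zero. Consequently, $\|P_+^{1/2}A_+^j\|$ decays geometrically.

Conversely, let $x\in\mathcal Z$, $x_j=A^jx$ and $f(j)=K_+x_j$. Equation (2.2) with $u=0$ gives $\sum_{j<n}\|f(j)\|_S^2\le\|x_n\|_{P_+}^2$. Suppose $f\ne0$, and let $a$ be the highest power of $j$ in $f$. The left side is at least $cn^{2a+1}$ for large $n$, by Lemma A.1. The right side is $O(n^{2a})$, because $x_{j+1}=A_+x_j+Bf(j)$. This contradiction shows that $K_+$ vanishes on $\mathcal Z$, so $\mathcal Z\subseteq\mathcal Z_+$. □

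*Proof of Lemma 3.1.* Apply Lemma A.1 with $p=m$ to $f(j)=(F^\top)^j\xi$. It gives $\xi^\top\Gamma_t\xi\asymp t\nu_t^2$ for large $t$. The same holds for small $t$ because both forms are positive definite. Part (a) follows. Part (b) follows because $\nu_t^2\le\nu_{t'}^2\le(t'/t)^{2m-2}\nu_t^2$ and some $\xi$ has a nonzero coefficient of degree $m-1$.

Summing (a) gives the upper bounds in (c). Controllability gives $\|\xi\|^2\lesssim\sum_{i=1}^d\|B_z^\top(F^{-\top})^i\xi\|^2$. Therefore, for large $t$,
$$\sum_{j=1}^t\|B_z^\top f(-j)\|^2\gtrsim\sum_{j=0}^{t-d}\|f(-j)\|^2\gtrsim t\nu_t^2.$$
This gives both lower bounds in (c), since $(1-1/T)^j\ge1/4$ for $j\le T$. Small indices are again covered by positive definiteness. □

*Proof of Lemma 3.2.* (a) Since $\|D_n\|\lesssim1/n$, we have $\|L_nM_n^{1/2}\|\lesssim n^{-1/2}$ and $\|L_n\|_{\rm Fr}\lesssim1/n$. Lemma 3.1 gives $\pm(M_{n+1}-M_n)\lesssim M_n/n$ and $M_{n+1}\asymp M_n$. The difference bound now follows from $L_{n+1}-L_n=L_{n+1}(M_n-M_{n+1})D_n$.

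Let $\xi$ be a complex eigenvector of $F^\top$. Controllability gives $B_z^\top\xi\neq0$, and Cauchy–Schwarz gives
$$\mathrm{Tr}(L_nF^{-1}B_z)\ge\frac{\|B_z^\top F^{-\top}\xi\|^2}{\xi^*M_n\xi}=\frac{\|B_z^\top\xi\|^2}{\|\xi\|^2+n\|B_z^\top\xi\|^2}\gtrsim\frac1n.$$
Hence $\|L_n\|_{\rm Fr}\gtrsim1/n$.

(b) We have $F-B_zL_n=M_{n-1}F^{-\top}D_n$. The optimal transition from $t$ remaining steps to $n\le t$ remaining steps is therefore $\Phi(n,t)=M_n(F^{-\top})^{t-n}D_t$. The matrix $F^{n-t}M_n(F^{n-t})^\top$ consists of $n+1$ of the terms defining $M_t$. Each is at most $CM_t/(t+1)$ by Lemma 3.1. Thus
$$\|\Phi(n,t)\zeta\|_{D_n}^2\lesssim\frac{n+1}{t+1}\|\zeta\|_{D_t}^2.\tag{A.1}$$

Let $\zeta_n$ be a noise-free trajectory under $\widehat L$, indexed by the remaining steps and started at index $k$. Then
$$\zeta_n=\Phi(n,k)\zeta_k+\sum_{t=n+1}^k\Phi(n,t-1)B_z(L_t-\widehat L_t)\zeta_t.$$
Put $b_n=\|\zeta_n\|_{D_n}/\sqrt{n+1}$. From (A.1) and $\|D_{t-1}\|\lesssim1/t$, we obtain
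$$b_n\le Cb_k+C\varepsilon_0\sum_{t=n+1}^kb_t/t.$$
If $C\varepsilon_0\le1/4$, the discrete Gronwall inequality gives $b_n\lesssim b_k((k+1)/(n+1))^{1/4}$. Equivalently,
$$\|\zeta_n\|_{D_n}^2\lesssim\Big(\frac{n+1}{k+1}\Big)^{1/2}\|\zeta_k\|_{D_k}^2.$$
Summing over the initial state and the uncorrelated noises gives
$$\mathbb E\|z_{H-n}\|_{D_n}^2\lesssim1+\sum_{k\ge n}\frac{(n+1)^{1/2}}{(k+1)^{3/2}}\lesssim1.\qquad\square$$

## B Lower-bound analysis for a fixed number of gains

We show that every intermediate time scale requires a gain of suitable size, and that one gain can serve only a limited range of scales.

**Lemma B.1.** *Let $m\ge1$. In the unit-noise model, the steering cost $X$ of any $s$-gain policy satisfies $H\lesssim X^{s+1}$, with a constant that may depend on $s$.*

*Proof.* Write $v_h=-J_hz_h-Y_hy_h$, so the pair $(J_h,Y_h)$ takes at most $s$ values. The last noise vector gives $X\ge1$.

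Call a gain, and any step that uses it, *regular* if $\|Y\|\le1/(2\beta+2)$. For $h\ge1$, the noise $w_{h-1}^y$ gives $\mathbb E\|v_h\|^2\ge\|Y_h\|_{\rm Fr}^2$. Hence at most $C_0X$ steps are irregular. If no gain is regular, the lemma follows, so assume that one is.

Put $J_h^\circ=J_h$ at regular steps and $J_h^\circ=0$ otherwise. Let $(\bar z,\bar y,\bar v)$ be the response to all the $z$-noises, and define
$$q_h:=\mathbb E\|\bar v_h\|^2+\mathbb E\|J_h^\circ\bar z_h\|^2.$$
Young's convolution inequality gives $\sum_{h<H}\mathbb E\|\bar y_h\|^2\le\beta^2X$. Since $J_h\bar z_h=-\bar v_h-Y_h\bar y_h$, it follows that $\sum_hq_h\le4X$.

We will choose a small $\varepsilon$, then a large $C_2$ and a small $c_2$. Set $t_+=\lfloor c_2H/X\rfloor$. Set $t_-=\lceil C_2X\rceil$ if all gains are regular, and $t_-=\lceil C_2X^2\rceil$ otherwise. If $t_+<t_-$, the lemma follows, because $s\ge2$ in the second case.

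Otherwise, fix an integer $t\in[t_-,t_+]$ and define
$$a_t(J):=\sqrt t\,\|J\Gamma_t^{1/2}\|,\qquad\alpha_h:=a_t(J_h^\circ)/t.$$
Call a time $h\in[t,H]$ *calm* if $\sum_{i=h-t}^{h-1}\alpha_i\le\varepsilon$, and *spread* if $\mathbb E\,\bar z_h\bar z_h^\top\succeq\Gamma_t/4$. At a spread time $h<H$,
$$q_h\ge t\alpha_h^2/4.\tag{B.1}$$

*Step 1: calm times are spread.* For the window response on $[h-t,h)$, put $\sigma=t^{-1/2}\sum_i\|\tilde v_i\|_{L^2}$. Lemma 3.1(a) and stability of $A_y$ give
$$\|\Gamma_t^{-1/2}\tilde z_i\|_{L^2}\le\sqrt d+C\sigma,\qquad\sum_i\|\tilde y_i\|_{L^2}\le\beta\sqrt t\,\sigma.$$
By Cauchy–Schwarz, irregular steps contribute at most $\sqrt{C_0}\,X$ to $\sum_i\|\tilde v_i\|_{L^2}$. At a calm time, we therefore have
$$\sigma\le\varepsilon(\sqrt d+C\sigma)+\sigma/2+\sqrt{C_0}\,X/\sqrt t.$$
The last term is absent if all gains are regular. For small $\varepsilon$ and large $C_2$, this gives $\sigma\le c_0$, and Lemma 3.4 applies.

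*Step 2: a calm time exists.* There are at least $H/(4t)$ disjoint intervals of length $2t$. One of them, say $[h_0-2t,h_0)$, has $\sum q_h\le16tX/H\le16c_2$. If $16c_2\le c_0^2$, Lemma 3.4 shows that every time in $[h_0-t,h_0]$ is spread. By (B.1) and Cauchy–Schwarz,
$$\sum_{h=h_0-t}^{h_0-1}\alpha_h\le8\sqrt{c_2}\le\varepsilon$$
for small $c_2$. Hence $h_0$ is calm.

*Step 3: some gain serves the scale $t$.* The time $H$ is not spread. Otherwise $X\ge\mathrm{Tr}\,\Gamma_t/4\gtrsim t\ge C_2X$, which fails for large $C_2$. Thus there is a first time $h_1>h_0$ that is not calm.

By Steps 1 and 2, all times in $[h_1-t,h_1)$ are spread. On this interval, $\sum\alpha_h>\varepsilon$ and $t\sum\alpha_h^2\le16X$. The terms exceeding $\varepsilon/(2t)$ sum to more than $\varepsilon/2$. The smallest of them therefore comes from a regular gain with
$$\varepsilon/2<a_t(J)\le32X/\varepsilon.\tag{B.2}$$
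We say that a regular gain satisfying (B.2) *serves* $t$.

*Step 4: counting gains.* Lemma 3.1(b) gives $a_{t'}(J)\gtrsim(t'/t)a_t(J)$ for $t'\ge t$. For $C_3$ large, no gain serves two scales whose ratio is at least $\Lambda:=\lceil C_3X\rceil$.

Apply Step 2 with $t=t_+$. If $C_2\ge2C_0$, at least half of the steps in its calm window are regular. Some regular gain thus has $a_{t_+}(J)\le2\varepsilon$. After enlarging $C_3$, this gain serves no scale $t\le t_+/C_3$.

Let $s'$ be the number of regular gains. If the $s'$ scales $t_-,t_-\Lambda,\dots,t_-\Lambda^{s'-1}$ were all at most $t_+/C_3$, they would require $s'$ further regular gains. Hence $t_+\le C_3t_-\Lambda^{s'-1}$. Either $s'\le s$ and $t_-\asymp X$, or $s'\le s-1$ and $t_-\asymp X^2$. Both cases give $H/X\lesssim X^s$. □

## C Lower-bound analysis for a growing number of gains

**Lemma C.1.** *Let $m\ge1$, let $H$ be sufficiently large, and let $\log H\le s\le H^{1/4}$. In the unit-noise model, every $s$-gain policy satisfies $\mathrm{Reg}_0\gtrsim(\log H)^3/s^2$.*

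*Proof.* Write $v_h=-J_hz_h-Y_hy_h$, and let $\rho_h$ be the $h$-th summand of $\mathrm{Reg}_0$. By Lemma 3.2(a), the numbers $\kappa_n=\|L_n\|_{\rm Fr}$ satisfy
$$c_4/n\le\kappa_n\le C_4/n,\qquad|\kappa_{n+1}-\kappa_n|\lesssim n^{-2}.$$
Fix an integer $\Lambda\ge3C_4/c_4$. Consider the powers $T$ of $\Lambda$ in $[\sqrt H,H/\Lambda^2]$. There are $k\asymp\log H$ of them.

The intervals $I_T=[c_4/(2T),c_4/T]$ are disjoint. Let $s_T$ count the gains with $\|J\|_{\rm Fr}\in I_T$, so that $\sum_Ts_T\le s$. We claim that
$$\mathcal R_T:=\sum_{T\le H-h\le\Lambda^2T}\rho_h\gtrsim(s_T+2)^{-2}.\tag{C.1}$$
It suffices to prove this when $\mathcal R_T\le c_3$, for a small constant $c_3$.

*Step 1: a gain error is costly.* Let $n=H-h\in[T,\Lambda T]$ and $t=\lfloor\eta T\rfloor$, where $\eta$ is a small constant. Summing (3.2) along the window response for $[h-t,h)$ gives
$$\sum_i\mathbb E\|\tilde v_i\|^2\le\sum_{j=n}^{n+t-1}\mathrm{Tr}\,D_j+\mathcal R_T\le C\eta+c_3.$$
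Choose $\eta$ and $c_3$ so that this is at most $\min\{c_0^2,(\beta+1)^{-2}\}$. Then $\mathbb E\|\tilde y_h\|^2\le1$, and Lemma 3.4 gives $\mathbb E\,\tilde z_h\tilde z_h^\top\gtrsim TI$. Keeping only this response and the noise $w_{h-1}^y$, we obtain
$$\begin{aligned}\rho_h&\ge\mathbb E\|(J_h-L_n)\tilde z_h+Y_h\tilde y_h\|^2+\|Y_h\|_{\rm Fr}^2\\&\ge\tfrac12\mathbb E\|(J_h-L_n)\tilde z_h\|^2\gtrsim T\big(\|J_h\|_{\rm Fr}-\kappa_n\big)^2.\end{aligned}\tag{C.2}$$

*Step 2: many steps have a gain error.* Put $b=|I_T|/(4(s_T+2))$. Remove from $I_T$ the $b$-neighborhoods of its endpoints and of the gain norms inside it. At least half of $I_T$ remains, and every remaining point is at distance at least $b$ from all the gain norms.

As $n$ runs from $T$ to $\Lambda T$, the sequence $\kappa_n$ crosses $I_T$ in steps of size at most $C/T^2$. This step size is at most $b/2$ for large $H$, since $T\ge\sqrt H$ and $s\le H^{1/4}$. Covering the remaining set therefore takes at least $cT$ values of $n$, and each has $\kappa_n$ at distance at least $b/2$ from every gain norm. By (C.2), $\mathcal R_T\gtrsim T^2b^2$, which proves (C.1).

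Each $\rho_h$ appears in at most three of the sums $\mathcal R_T$. Jensen's inequality now gives
$$\mathrm{Reg}_0\gtrsim\sum_T(s_T+2)^{-2}\ge\frac{k^3}{(s+2k)^2}\gtrsim\frac{(\log H)^3}{s^2}.\qquad\square$$
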